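# Minimax Generative Modeling of Hypergraphs in Unbounded Hyperbolic Latent Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hyperbolic Hypergraph Generator draws a position in hyperbolic space and includes each of $n$ nodes with a probability that decays with distance. Its existing guarantee bounds the per-node Kullback–Leibler (KL) error after training on $m$ hyperlinks. The bound confines the embeddings to a fixed ball, contains a term of order $m^{-1/2}$, and needs an identifiability condition to give a rate. We determine the minimax *unnormalized* KL error without these conditions. Suppose the latent dimension is $d\ge2$, the curvature is bounded away from zero, and conditional expected hyperlink sizes are at most $s$. Up to logarithmic factors, the error is
$$\min\Big\{s,\frac nm\Big\}+\min\Big\{1,\frac{n\,s^{\max(1,\,d/2-1)}}{m}\Big\}.$$
For fixed $s$, the sample complexity is thus nearly linear in $n$ in every dimension. This fails for $d\ge3$ if the curvature may approach zero. We also show that the original bootstrap procedure, with rounded logits, is consistent per node under no conditions on the parameters, but is suboptimal by a polynomial factor.

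## 1 Introduction

A hypergraph records groups of entities that occur together, such as the diagnoses of a patient or the proteins of a complex. Generative modeling seeks to produce new groups, or hyperlinks, from the same population. Anonymous (2026) proposed a hyperbolic latent space model for this task and a procedure, H2G, for fitting it. H2G embeds the data by maximum likelihood and then samples new embeddings, by empirical bootstrap (H2G-EB) or by diffusion.

Their generative consistency theorem (Theorem 2 there) states that, in the hyperbolic plane,
$$n^{-1}\mathrm{KL}(P_E\|\widehat P)\le C(r_{m,n}^2+\varepsilon_m^2)+O_p(m^{-1/2}).$$
Here $P_E$ and $\widehat P$ are the true and generated laws, $r_{m,n}$ is the parameter estimation error, and $\varepsilon_m$ is the error of the latent sampler.

This guarantee has three limitations. First, all embeddings must lie in a ball of fixed radius. Such a ball is bi-Lipschitz to a Euclidean one, so the deep hierarchies that motivate hyperbolic geometry are excluded. Second, $r_{m,n}$ is controlled only under a quantitative identifiability condition, which is assumed. Third, the bound is per node, and it cannot give consistency in total variation unless $m\gg n^2$.

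In this work, we remove these limitations and find the optimal rate. The main difficulty is that the latent law is an arbitrary measure on a space of infinite volume. We show that, wherever the nodes lie, nearly linearly many latent positions reproduce the hyperlink law to high accuracy.

### 1.1 Related work

**Generative modeling of hypergraphs.** The closest result is the theorem above, combined with Proposition E.2 of the same paper. It builds on Wu et al. (2025), who analyze a Euclidean inner-product model with bounded embeddings. Hong et al. (2026) bound the generation error of an intensity-based model. Z. Li et al. (2026) prove parameter consistency of marginal likelihood over a compact parameter space. For hyperbolic models of pairwise networks, J. Li et al. (2026) obtain estimation rates with bounded distances. We know of no earlier minimax result for hyperlink generation from an unbounded hyperbolic space.

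**Density estimation.** Our statistical tools are classical. Posterior averaging is taken from Yang & Barron (1999), and the Hellinger analysis of likelihood over a finite class from Barron & Cover (1991). Sparse approximation of mixtures by moment matching follows Ghosal & van der Vaart (2001). Counting parameter values through sign patterns (Warren, 1968) follows Goldberg & Jerrum (1995). One covering bound uses the random separation argument of Dudley (1978).

**Hyperbolic geometry.** The convex hull of $n$ hyperbolic points has volume $O(n)$ (Benjamini & Eldan, 2012), and the points admit an approximate Voronoi diagram of size $O(n)$ (Park & Vigneron, 2024). Our decomposition is inspired by these results, by compressed quadtrees, and by the far-field expansions of Greengard & Rokhlin (1987). It must, however, track all $n$ distances at once, at the resolution of the Bernoulli noise. The orders $ns$ and $n^{\lceil d/2\rceil}$ in our lower bounds are familiar from shallow cells in arrangements of balls (Clarkson & Shor, 1989).

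### 1.2 Contribution and organization of the paper

We make three contributions.

1. Geometrically, we bound the number of latent positions needed to approximate any hyperlink law of the model (Theorem 1).
2. Statistically, we determine the minimax KL error up to logarithmic factors and attain it with a tuning-free procedure, H2G-PA (Theorem 2). For $d\ge3$, the curvature assumption cannot be dropped (Proposition 1).
3. For H2G-EB, we remove the boundedness and identifiability conditions, improve the rate under boundedness, and show that the term $m^{-1/2}$ is unavoidable without it (Theorem 3).

| Procedure | Assumptions | Per-node KL error |
|---|---|---|
| H2G-EB (Anonymous, 2026; dense case) | bounded, identifiable | $1/n+m^{-1/2}$ |
| H2G-EB, rounded | none | $1/n+m^{-1/2}$ |
| H2G-EB, rounded | bounded | $1/n+1/m$ |
| H2G-PA | none | $1/n+1/m$ |
| H2G-PA | curvature away from zero | $\min(s/n,1/m)+\min(1/n,s/m)$, minimax |
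| H2G-PA | bounded | $1/m$ |

Table 1: Guarantees for $d=2$, up to logarithmic factors. "Bounded" includes curvature bounded away from zero.

Section 2 describes the model and its approximation property. Section 3 gives the procedures and their guarantees, and Section 4 concludes. All proofs are in Appendix A.

## 2 Generating hypergraphs from unbounded hyperbolic spaces

Throughout, $m,n\ge4$ and $d\ge2$. Constants $c,C>0$ may change from line to line. They depend only on $d$, and on the curvature bound $\kappa$ and radius $R$ when these are assumed. The symbol $\lesssim$ hides a factor $C\log^C(mn)$.

### 2.1 Hyperbolic space and the upper half-space

We represent hyperbolic space as $\mathbb R^{d-1}\times(0,\infty)$. Write $y(f)$ for the last coordinate of $f$, $|\cdot|$ for the Euclidean norm, and $\bar z$ for the reflection of $z$ in the boundary. At curvature $-1$ the distance is
$$d_1(f,z)=2\log\frac{|f-z|+|f-\bar z|}{2\sqrt{y(f)y(z)}}.$$
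At curvature $-K$ it is $\beta d_1$, where $\beta=K^{-1/2}$. Closed hyperbolic balls are exactly the closed Euclidean balls contained in the half-space.

### 2.2 Generating hyperlinks from few latent positions

Node $i$ has a position $z_i$ and a degree parameter $\alpha_i\in\mathbb R$. Let $\sigma$ be the logistic function. For $\eta\in\mathbb R^n$, let $q_\eta$ be the law of a subset of $[n]$ that contains each $i$ independently with probability $\sigma(\eta_i)$. The model of Anonymous (2026) is
$$P_E=\int q_{\eta(f)}\,P_F(\mathrm df),\qquad \eta_i(f)=\alpha_i-\beta d_1(f,z_i). \tag{1}$$
The expected hyperlink size at $f$ is $\lambda(f)=\sum_i\sigma(\eta_i(f))$.

For an integer $1\le s\le n$, let $\mathcal P(s,\kappa)$ be the class of laws (1) with $K\ge\kappa$ and $\lambda\le s$ almost surely under $P_F$. Positions, degree parameters and $P_F$ are otherwise arbitrary. Taking $s=n$ removes the size restriction, and taking $\kappa=0$ allows every $K>0$. Put
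$$V=n\,s^{\max(1,\,d/2-1)}.$$

**Theorem 1** (Approximation by few latent positions)**.** *Let $\kappa>0$, $P_E\in\mathcal P(s,\kappa)$ and $\varepsilon\in(0,1)$. Then $P_F$ can be replaced by a law with at most $CV\log^C(n/\varepsilon)$ atoms while changing $P_E$ by at most $\varepsilon$ in $\ell^1$. If $P_F$ is supported in a $d_1$-ball of radius $R$, then $V$ can be replaced by $n+s^{d/2}$.*

Seen from most latent positions, nearly all nodes lie close to one of two directions. Each direction acts through a common shift of logits, and these shifts account for the order $ns$. The remaining directions matter only where the node configuration branches. The total amount of branching is nearly linear in $n$, which gives the order $ns^{d/2-1}$. The proof is in Appendix A.1.

## 3 Training and sampling

We observe independent hyperlinks $e_1,\dots,e_m\sim P_E$.

**Rounded embeddings.** Put $\bar m=m+1$, $\tau=1/(n\bar m)$ and $\Lambda=\tau\lceil\tau^{-1}\log(1/\tau)\rceil$. To *round* a logit, clip it to $[-\Lambda,\Lambda]$ and round down to a multiple of $\tau$. Let $\mathcal A_N$ be the finite set of rounded $N\times n$ matrices $(\eta_i(f_j))_{j,i}$, as $K$, the node parameters and $f_1,\dots,f_N$ range over all values. We write $A_j$ for row $j$ of $A$.

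**Learning the hyperlink distribution and generating hyperlinks.** For H2G-EB, take any parameters whose joint log-likelihood $\sum_j\log q_{\eta(f_j)}(e_j)$ is within 1 of its supremum over a parameter set containing the truth. Let $\widehat A\in\mathcal A_m$ be their rounded logit matrix, and generate from $\widehat P^{\rm EB}=m^{-1}\sum_jq_{\widehat A_j}$. Apart from rounding, this is the likelihood-based procedure analyzed by Anonymous (2026).

For H2G-PA (posterior averaging), define a prior on hyperlink laws $Q$. Draw $N$ uniformly from $\{0,\dots,\bar m\}$. If $N=0$, let $Q=Q_0$ be the product law with all logits $-\log n$. Otherwise draw $A$ uniformly from $\mathcal A_N$ and $w$ uniformly from the simplex, and let $Q=\sum_jw_jq_{A_j}$.

To generate a hyperlink, draw $j$ uniformly from $\{0,\dots,m\}$, draw $Q$ from the posterior given $e_1,\dots,e_j$, and sample from $Q$. Call the resulting law $\widehat P^{\rm PA}$. The procedure does not use $s$, $\kappa$ or $R$.

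**Theoretical guarantees.** Our main result identifies the optimal generative error.

**Theorem 2** (Minimax generative error)**.**

*(i) For every law of the form (1), $\mathbb E\,\mathrm{KL}(P_E\|\widehat P^{\rm PA})\le C(1+n/m)\log(mn)$.*

*(ii) Let $\kappa>0$ and $\Psi=\min\{s,n/m\}+\min\{1,V/m\}$. With the infimum over all estimators,*
$$c\,\Psi\le\inf_{\widehat P}\sup_{P_E\in\mathcal P(s,\kappa)}\mathbb E\,\mathrm{KL}(P_E\|\widehat P)\le\sup_{P_E\in\mathcal P(s,\kappa)}\mathbb E\,\mathrm{KL}(P_E\|\widehat P^{\rm PA})\lesssim\Psi .$$

*(iii) If also $P_F$ is supported in a ball of radius $R$, then $\mathbb E\,\mathrm{KL}(P_E\|\widehat P^{\rm PA})\lesssim(n+s^{d/2})/m$.*

By Pinsker's inequality, part (ii) gives consistency in total variation once $m$ exceeds $V$ by a polylogarithmic factor. In dimensions two, three and four this threshold is the same, namely $ns$. In the plane, comparison with part (iii) shows that unboundedness costs a factor $s$. The linear dependence on $n$ comes from negative curvature.

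**Proposition 1** (Vanishing curvature)**.** *If $n\ge2d$ and $s>\lceil d/2\rceil$, the minimax KL risk over $\mathcal P(s,0)$ is at least $c\min\{1,n^{\lceil d/2\rceil}/m\}$.*

We next return to the bootstrap.

**Theorem 3** (Generative consistency of the bootstrap)**.** *Let $d=2$.*

*(i) For every law of the form (1), $n^{-1}\mathbb E\,\mathrm{KL}(P_E\|\widehat P^{\rm EB})\lesssim n^{-1}+m^{-1/2}$.*

*(ii) If $K\ge\kappa>0$ and $P_F$ is supported in a ball of radius $R$, the bound improves to $n^{-1}+m^{-1}$.*

*(iii) For every $K>0$ there is a law (1) such that every mixture $Q$ of $m$ product laws satisfies*
$$n^{-1}\mathrm{KL}(P_E\|Q)\ge\frac1{24\sqrt m}-\frac{\log(4m)}n .$$

When $m=n$, the worst-case unnormalized error of the bootstrap is therefore at least of order $\sqrt n$, however the embeddings are fitted. That of H2G-PA is $O(\log n)$. The proofs are in Appendices A.2–A.4.

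## 4 Conclusion

We have determined, up to logarithmic factors, how well hyperlinks can be generated from an unbounded hyperbolic latent space of any fixed dimension. No identifiability is needed.

Several questions remain. The guarantees are statistical: we give no polynomial-time implementation of H2G-PA, and the bootstrap bounds assume near-global likelihood maximization. We do not analyze the diffusion sampler. The sharp logarithmic factors, and the exact rate when the curvature may vanish, are left open.

## A Proofs of theoretical results

### A.1 Proof of Theorem 1

We cover the relevant positions by about $V$ sets, on each of which $q_{\eta(f)}$ is close to a linear space of polylogarithmic dimension. Carathéodory's theorem then supplies the atoms.

Let $M$ be the least power of two that is at least $C_0n/\varepsilon$, and let $L=\log M$. The constant $C_0$ is large, and the constants in the approximation errors below do not depend on it. In this subsection $\lesssim$ hides a factor $CL^C$. We write $v=\sigma'=\sigma(1-\sigma)$ and use $\beta\le\kappa^{-1/2}$ throughout.

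Put $\rho_i(f)=|f-z_i|+|f-\bar z_i|$, $t(f)=\beta\log y(f)$ and $b_i=\alpha_i+\beta\log(4y(z_i))$. Then
$$\eta_i(f)=b_i+t(f)-2\beta\log\rho_i(f). \tag{2}$$
The quantity $\rho_i(f)$ is 2-Lipschitz in $f$ and in $z_i$, and $\rho_i(f)\ge2\max\{|f-z_i|,y(f)\}$.

For real $x\ne0$ and complex $w$ with $|w|\le|x|/10$, we have $\sum_j(x_j+w_j)^2=|x|^2(1+u)$ with $|u|\le3|w|/|x|$. The principal square root therefore extends the Euclidean norm holomorphically, with value within $3|w|$ of $|x|$. Hence $\log\rho_i$ extends holomorphically, and
$$|\log\rho_i(f+w)-\log\rho_i(f)|\le\frac{12|w|}{\rho_i(f)}\le\frac{6|w|}{|f-z_i|}\qquad\text{for }|w|\le\frac{|f-z_i|}{10}. \tag{3}$$

#### A.1.1 Simple sets

A set $\Gamma$ of logit vectors is *simple* if some linear space of dimension $\lesssim1$ is within $\ell^1$-distance $Cn/M$ of $q_\eta$ for every $\eta\in\Gamma$. A set $X$ of positions is simple if $\eta(X)$ is. Three operations preserve simplicity, and each is applied a bounded number of times.

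- Perturbing every logit by $O(1/M)$, since $\|q_\eta-q_{\eta'}\|_1\le2\sum_i|\sigma(\eta_i)-\sigma(\eta_i')|$.
- Deleting coordinates, since marginalization is a linear $\ell^1$ contraction.
- Concatenating two simple sets on disjoint coordinates, by taking the tensor product of the spaces.

**Lemma A.1** (Analytic patches)**.** *Let $k\le d+2$, and let $g$ be a holomorphic map from $\{\zeta\in\mathbb C^k:\max_j|\zeta_j|<2\}$ to $\mathbb C^n$ that is real at real points. Put $\Delta_i=\sup_\zeta|g_i(\zeta)-g_i(0)|$. If $\max_i\Delta_i\le1/2$ and $\sum_iv(g_i(0))\Delta_i^2\le1$, then $g([-1,1]^k)$ is simple.*

*Proof.* Let $p_i=\sigma(g_i(0))$, $v_i=p_i(1-p_i)$ and $w_i=g_i(\zeta)-g_i(0)$. Then
$$u_i:=\sigma(g_i(\zeta))-p_i=\frac{v_i(e^{w_i}-1)}{1+p_i(e^{w_i}-1)},\qquad|u_i|\le4v_i\Delta_i .$$
The complex measure $q_{g(\zeta)}$ has density $\prod_i\{1+u_i(\mathbf 1_{i\in e}-p_i)/v_i\}$ relative to $q_{g(0)}$. By Cauchy–Schwarz and independence,
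$$\|q_{g(\zeta)}\|_1^2\le\prod_i(1+|u_i|^2/v_i)\le e^{16}.$$
By Cauchy's estimate, the Taylor coefficient of $\zeta\mapsto q_{g(\zeta)}$ with multi-index $\mathbf j$ has $\ell^1$ norm at most $e^82^{-|\mathbf j|}$. The coefficients are real. Keeping the $r^k$ terms whose exponents are all below $r$ leaves an error of at most $e^8k2^{k-r}$ on $[-1,1]^k$. Take $r=\lceil CL\rceil$. □

**Lemma A.2** (Common shifts)**.** *Let $J\subseteq[n]$ and $x\in\mathbb R^J$. The set $\{t:\sum_{i\in J}\sigma(x_i+t)\le4s\}$ can be partitioned into $\lesssim1+\min(s,|J|)$ intervals $U$ such that each $\{x+t\mathbf 1:t\in U\}$ is simple.*

*Proof.* Assume $J\neq\emptyset$, put $r=\min(4s,|J|)$, and order the $x_i$ decreasingly. On the given set at most $2r$ logits are nonnegative. So if a logit of rank above $2r+1$ lies in $[-L,L]$, the logit of rank $2r+1$ does too. Thus the values of $t$ in the set at which some logit lies in $[-L,L]$ are covered by $O(rL)$ intervals $U=[k,k+1)$, $k\in\mathbb Z$, each meeting the set. The rest consists of $O(rL)$ intervals, on each of which the law is within $2n/M$ of a fixed point mass.

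Let $a_U=\sup_{t\in U}\sum_iv(x_i+t)$. Both $\log v$ and $\log\sigma$ are 1-Lipschitz, so
$$\sum_Ua_U\le e\sum_U\int_U\sum_iv(x_i+t)\,\mathrm dt\le e^2r.$$
Cut $U$ into $\lceil C(1+a_U)\rceil$ equal pieces. Lemma A.1 with $k=1$ applies to each piece. □

#### A.1.2 Critical scales

Call node $i$ *active* at $f$ if $|\eta_i(f)|\le L$. Suppose $\lambda(f)\le s$ and no node is active at $f$. If all logits are negative, $q_{\eta(f)}$ is within $2n/M$ of the point mass at $\emptyset$. Otherwise move $f$ along a geodesic ray until some node first becomes active. This happens because all logits tend to $-\infty$. Each inclusion probability changes by at most $1/M$, so the law changes by at most $2n/M$, and the new position has $\lambda\le2s$.

Each of the $n$ sets $\{f:|f-z_i|\le y(z_i)/M\}$ has $d_1$-diameter $O(1/M)$, and is therefore simple. It remains to cover
$$S=\{f:\ \lambda(f)\le2s,\ \text{some node is active at }f,\ |f-z_i|>y(z_i)/M\text{ for all }i\}.$$

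Distances and diameters in A.1.2–A.1.4 are Euclidean from here on. Let $\delta(f)=\min_i|f-z_i|$ and $\mu_i(r)=\#\{j:|z_j-z_i|\le r\}$. We use the following majority principle:
$$\mu_i(r)<2\mu_i(r'),\quad\mu_j(r)<2\mu_j(r'),\quad|z_i-z_j|+r'\le r\quad\Longrightarrow\quad|z_i-z_j|\le2r'. \tag{4}$$
Otherwise the two balls of radius $r'$ are disjoint and lie in both balls of radius $r$. The one containing fewer nodes then violates its hypothesis.

For $f\in S$, let $\ell_i(f)$ be the largest number $2^k$, $k\in\mathbb Z$, not exceeding $|f-z_i|$. Let $D_i(f)$ be the half-open dyadic cube of that side containing $f$. Call $i$ *critical* at $f$ if
$$\mu_i(M^5\ell_i(f))\ge2\mu_i(M^{-5}\ell_i(f)).$$
For a dyadic cube $D$, let $\nu(D)$ be the number of nodes $i$ that are critical at some $f\in S$ with $D_i(f)=D$.

Since $\mu_i$ can double at most $\log_2n$ times, each residue class of $k$ modulo $10\log_2M$ contains at most $\log_2n$ critical scales $2^k$ of node $i$. At each scale there are $O(1)$ possible cubes $D_i(f)$. Hence
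$$\sum_D\nu(D)\lesssim n. \tag{5}$$

A position $f\in S$ is *branching* if some node within distance $M\delta(f)$ of $f$ is critical at $f$.

#### A.1.3 Branching positions

**Lemma A.3.** *The branching positions are covered by $\lesssim V$ simple sets.*

*Proof.* **Assigning a cube.** For branching $f$, let $a=a(f)$ be the least power of two that is at least $\max\{1,\sum_iv(\eta_i(f))\}$. Then $a\le4s$. Moreover, at least $a$ nodes are active at $f$. For $a=1$ this holds by the definition of $S$. For $a\ge2$, inactive nodes contribute at most $n/M\le1/2$ to a sum exceeding $a/2$, and each active node contributes at most $1/4$.

Among the nodes critical at $f$, choose one minimizing $\ell_i(f)/\sqrt{\min\{a,\nu(D_i(f))\}}$. Let $D=D(f)$ be its cube and $\ell$ the side of $D$. Put $T=\min\{a,\nu(D)\}$ and $h=\ell/\sqrt T$. As $f$ is branching, $h\le M\delta(f)$, and so
$$\ell\le\sqrt n\,h\le M^2\delta(f). \tag{6}$$

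Define
$$I_D=\{i:\operatorname{dist}(z_i,D)\le M\ell,\ \ \mu_i(M^2\ell)<2\mu_i(M^{-3}\ell)\}.$$
Fix a reference node in $I_D$, or any node if $I_D$ is empty, and give it the index $0$. By (4) and (6), the nodes of $I_D$ have diameter at most $2M^{-3}\ell\le2\delta(f)/M$. Therefore
$$|\log\rho_i(f)-\log\rho_0(f)|\le2/M\qquad(i\in I_D). \tag{7}$$

Suppose $|f-z_i|\le M\ell$. Then $\ell/(2M^2)\le\ell_i(f)\le M\ell$. If $i$ is not critical at $f$, monotonicity of $\mu_i$ gives $i\in I_D$. Hence every $i\notin I_D$ is either farther than $M\ell$ from $f$, or is critical at $f$ with $\ell_i(f)$ in this range. In both cases $h\le|f-z_i|$. We claim that
$$\sum_{i\notin I_D}v(\eta_i(f))\frac{h^2}{|f-z_i|^2}\le CL. \tag{8}$$
The far nodes contribute at most $n/M^2$. Group the others according to $D_i(f)$, which gives $O(L)$ groups. The group of a cube $D'$ of side $\ell'$ has total weight $\sum v(\eta_i(f))\le\min\{a,\nu(D')\}$, and its nodes are at distance at least $\ell'$ from $f$. By the minimality of $h$, it contributes at most 1. This proves (8).

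**Counting layers.** Fix $(D,a)$. Classify the positions assigned to this pair by $k=\lfloor t(f)\rfloor$ and $l=\lfloor\log\rho_0(f)\rfloor$. For two such positions $f,f'$, (6) gives $\rho_i(f)/\rho_i(f')\le1+\sqrt dM^2$ for every $i$. Thus $l$ takes $O(L)$ values, and by (2),
$$|\eta_i(f)-\eta_i(f')-(k-k')|\le CL\qquad(i\in[n]). \tag{9}$$

Let $k^*$ be the largest value of $k$, attained at $f^*$. At most $4s$ nodes have $\eta_i(f^*)\ge0$. By (9), only these nodes can be active when $k<k^*-CL$, and each is active for $O(L)$ values of $k$. Every value of $k$ that occurs needs at least $a$ active nodes. Hence the number of pairs $(k,l)$ is $\lesssim1+s/a\lesssim s/a$.

**Subdividing a layer.** Fix $(D,a,k,l)$. The corresponding positions lie in $D$ and within distance $e^{l+1}/2$ of $z_0$. They therefore lie in a box with sides at most $\min(\ell,e^{l+1})$. Cut each side into $\lceil\sqrt T\rceil$ equal parts. Also cut along the $O(\sqrt T)$ horizontal hyperplanes where $t\in T^{-1/2}\mathbb Z\cap[k,k+1)$.

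This splits the positions into $O(T^{d/2})$ parts. On each part the coordinates vary by at most $h$, while $t$ and $\log\rho_0$ vary by $O(T^{-1/2})$. For $\log\rho_0$ we used that $\rho_0\ge e^l$ and that $\rho_0$ is 2-Lipschitz.

Let $\gamma=c/L$. Split each part according to the values of the coordinates at resolution $\gamma h$, and of $t$ and $\log\rho_0$ at resolution $\gamma/\sqrt a$. Since $T\le a$, the number of resulting cells is $\lesssim T^{d/2}(a/T)=aT^{d/2-1}$.

Each cell is simple. To see this, fix $f_0$ in the cell. For $\zeta=(\zeta',\zeta_{d+1},\zeta_{d+2})\in\mathbb C^{d+2}$, put
$$g_i(\zeta)=\eta_i(f_0)+\frac{\gamma\zeta_{d+1}}{\sqrt a}-2\beta\times\begin{cases}\gamma\zeta_{d+2}/\sqrt a,&i\in I_D,\\ \log\rho_i(f_0+\gamma h\zeta')-\log\rho_i(f_0),&i\notin I_D.\end{cases}$$
By (3), $\Delta_i\le C\gamma\big(a^{-1/2}+\mathbf 1_{i\notin I_D}h/|f_0-z_i|\big)$. By (8) and the definition of $a$, Lemma A.1 applies when $c$ is small. By (2) and (7), for every $f$ in the cell, $\eta(f)$ is coordinatewise within $8\beta/M$ of a point of $g([-1,1]^{d+2})$.

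**Summation.** There are $O(L)$ values of $a$. By (5), the total number of cells is
$$\lesssim s\sum_{D:\,\nu(D)\ge1}\min\{4s,\nu(D)\}^{d/2-1}\lesssim s\cdot s^{\max(0,\,d/2-2)}\sum_D\nu(D)\lesssim V.\qquad\square$$

#### A.1.4 Nonbranching positions

**Lemma A.4.** *The nonbranching positions of $S$ are covered by $\lesssim ns$ simple sets.*

*Proof.* **Nested clusters.** For such $f$, write $\delta=\delta(f)$ and $I(f)=\{i:|f-z_i|\le M\delta\}$. No node of $I(f)$ is critical, so each satisfies $\mu_i(M^2\delta)<2\mu_i(\delta/M)$. By (4), $I(f)$ has diameter at most $2\delta/M$. Thus every $i\in I(f)$ has $|f-z_i|\le2\delta$. Since $y(z_i)<M|f-z_i|$, it also has
$$2\delta\le\rho_i(f)\le5M\delta. \tag{10}$$

Let $f'$ be another such position, with $\delta'=\delta(f')$. If $I(f)$ and $I(f')$ intersect and $\delta\le\delta'$, every node of $I(f)$ is within $3\delta'$ of $f'$, so $I(f)\subseteq I(f')$. Hence any two of these sets are nested or disjoint, and there are at most $2n$ of them.

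If $I(f)\subsetneq I(f')$, a node $j$ in the difference satisfies $M\delta<|f-z_j|\le2\delta+2\delta'/M$. Thus $\delta'>3M\delta$, and (10) gives
$$\rho_i(f)<\rho_i(f')\qquad(i\in I(f)). \tag{11}$$

**Chains.** Let $p_1=1$ and $p_{r+1}=p_r+\min(p_r,s)$. Among the sets $I(f)$ with size in $[p_r,p_{r+1})$, no two disjoint ones fit inside a third. These sets therefore form at most $n/p_r$ chains under inclusion. If $I_-$ and $I_+$ are the smallest and largest sets of a chain, then $|I_+\setminus I_-|\le s$ and $\min(s,|I_+|)\le2(p_{r+1}-p_r)$. Summing over all chains,
$$\sum\min(s,|I_+|)\le2n\sum_{r:\,p_r\le n}\frac{p_{r+1}-p_r}{p_r}\le4n\sum_{j<2n}\frac1j\lesssim n. \tag{12}$$

**Covering one chain.** Fix a chain and give a node of $I_-$ the index $0$. For $f$ with $I(f)$ in the chain, put $t=t(f)$ and $u=t-2\beta\log\rho_0(f)$. For $j\notin I_-$, put $b_j'=b_j-2\beta\log\rho_j(z_0)$. Equation (2) and the Lipschitz bounds give
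$$\eta_i(f)=b_i+u+O(1/M)\quad(i\in I(f)),\qquad\eta_j(f)=b_j'+t+O(1/M)\quad(j\notin I(f)). \tag{13}$$
Since $\lambda(f)\le2s$ and $|I_+\setminus I_-|\le s$, it follows that
$$\sum_{i\in I_+}\sigma(b_i+u)\le4s,\qquad\sum_{j\notin I_-}\sigma(b_j'+t)\le4s.$$
Lemma A.2 partitions these ranges of $u$ and $t$ into $N_1\lesssim\min(s,|I_+|)$ and $N_2\lesssim s$ intervals. By (13) and the three operations of A.1.1, the positions with a given set $I(f)$ and with $(u,t)$ in a given rectangle of this grid form a simple set.

It remains to count the pairs of a set and a rectangle that occur. Suppose the chain has $k$ sets. By (11), the ranges of $t-u$ for these sets are ordered, so they are weakly separated by $k-1$ lines of slope one. A rectangle occurring with $p$ sets meets at least $p-1$ of these lines. Each line meets at most $N_1+N_2$ rectangles. Thus at most $N_1N_2+k(N_1+N_2)$ pairs occur. Summing over chains, (12) and $\sum k\le2n$ give $\lesssim ns$. □

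#### A.1.5 Completion of the proof

Let $W$ be the sum of the linear spaces constructed above, together with the span of the point mass at $\emptyset$. Then $\dim W\lesssim V$. Whenever $\lambda(f)\le s$, the law $q_{\eta(f)}$ is within $Cn/M\le\varepsilon/2$ of $W$.

The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. So $P_E=\sum_kw_kq_{\eta(f_k)}$ for finitely many $f_k$ with $\lambda(f_k)\le s$. Choose $\tilde q_k\in W$ within $\varepsilon/2$ of $q_{\eta(f_k)}$. By Carathéodory's theorem, $\sum w_k\tilde q_k=\sum w_k'\tilde q_k$ for a probability vector $w'$ with at most $\dim W+1$ nonzero entries. Then $\|P_E-\sum w'_kq_{\eta(f_k)}\|_1\le\varepsilon$.

For the last assertion, move the ball by an isometry into a fixed compact subset of the half-space, and consider its positions with $\lambda\le s$. Outside the $n$ simple sets of A.1.2, we have $\delta(f)\ge c/M$. For a small constant $\gamma$, assign to $f$ the dyadic cube containing it whose side $h$ satisfies $h\le\gamma\min\{\delta(f),s^{-1/2}\}<2h$.

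When the minimum is $s^{-1/2}$, this uses $O(s^{d/2})$ cubes. Otherwise it uses $O(n)$ cubes at each of $O(L)$ scales. Take $f_0$ assigned to a given cube. By (2), (3) and $\rho_i\ge2y\ge c$, the map $\zeta\mapsto\eta(f_0+h\zeta)$ has $\Delta_i\le Ch$. Thus $\sum_iv(\eta_i(f_0))\Delta_i^2\le Csh^2\le1$, and the cube is simple by Lemma A.1. Conclude as before. □

### A.2 Proof of the upper bounds in Theorem 2

Write $[\eta]$ for the rounding of $\eta$. Since $\log\sigma$ is 1-Lipschitz and $\sigma(\Lambda)\ge e^{-\tau}$, each Bernoulli mass is at most $e^\tau$ times its rounded version. Hence
$$q_\eta\le e^{1/\bar m}q_{[\eta]}. \tag{14}$$
We use the following form of Warren's bound. Any $p$ real polynomials of degree at most $r$ in $k\ge2$ variables realize at most $(Crp)^k$ patterns of signs in $\{-,0,+\}$ (Matoušek, 2002, Theorem 6.2.1).

**Lemma A.5.** *For $1\le N\le\bar m$, $\log|\mathcal A_N|\le C(n+N)\log(mn)$.*

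*Proof.* A rounded matrix is determined by which inequalities $\eta_i(f_j)\ge k\tau$ hold, for integers $|k|\le\Lambda/\tau$. Put $x_i=e^{\alpha_i/\beta}$, $x_0=e^{\tau/\beta}$ and $x=x_ix_0^{-k}$. The inequality holds exactly when $x\ge1$ and $2\cosh d_1(f_j,z_i)\le x+1/x$.

In hyperboloid coordinates $\cosh d_1$ is bilinear. Clearing positive denominators gives $O(nN\Lambda/\tau)$ polynomials of degree $O(\Lambda/\tau)$ in $(d+1)(n+N)+n+1$ variables. Apply Warren's bound. □

Let $\overline Q$ be the prior mean of $Q^{\otimes\bar m}$, and let $\mathbf P=P_E^{\otimes\bar m}$. The law $\widehat P^{\rm PA}$ is the average of the $\bar m$ successive predictive laws of $\overline Q$. Convexity and the chain rule give
$$\mathbb E\,\mathrm{KL}(P_E\|\widehat P^{\rm PA})\le\bar m^{-1}\mathrm{KL}(\mathbf P\|\overline Q). \tag{15}$$

Let $u$ be uniform on the simplex, let $w$ be any probability vector, and let $m_1+\dots+m_N=\bar m$. Then
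$$\mathbb E\prod_ku_k^{m_k}=\binom{\bar m+N-1}{N-1}^{-1}\binom{\bar m}{m_1,\dots,m_N}^{-1}\ge(\bar m+1)^{-N}\prod_kw_k^{m_k}.$$
Let $G$ be a law (1) with $N\le\bar m$ latent atoms. Expand $G^{\otimes\bar m}$ over assignments of hyperlinks to atoms. The last display, (14) and Lemma A.5 give the pointwise bound
$$G^{\otimes\bar m}\le e^{C(n+N)\log(mn)}\,\overline Q. \tag{16}$$

**Part (i).** For any $f_1,\dots,f_{\bar m}$, we have $\bigotimes_jq_{\eta(f_j)}\le\bar m^{\bar m}G^{\otimes\bar m}$, where $G=\bar m^{-1}\sum_jq_{\eta(f_j)}$. Apply (16) and integrate over the $f_j$ to obtain
$$\mathbf P\le e^{C(n+m)\log(mn)}\,\overline Q. \tag{17}$$
With (15), this proves (i).

**Parts (ii) and (iii).** Let $G$ be given by Theorem 1 with $\varepsilon=\bar m^{-2}$, and let $N$ be its number of atoms. Suppose $N\le\bar m$. The event $\{\mathbf P>2G^{\otimes\bar m}\}$ has $\mathbf P$-probability at most $2\|\mathbf P-G^{\otimes\bar m}\|_1\le2/\bar m$. Bound $\log(\mathbf P/\overline Q)$ by (17) on this event and by (16) off it. By (15), the risk is at most $C(n+N)\log(mn)/m$. If $N>\bar m$, the same bound follows from (i).

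This proves (iii). Together with (i), it also shows that the risk over $\mathcal P(s,\kappa)$ is $\lesssim n/m+\min(1,V/m)$.

Finally, $\overline Q\ge Q_0^{\otimes\bar m}/(m+2)$ and $-\log Q_0(e)\le|e|\log n+1$. By (15), the risk is also at most $s\log n+2$. The smaller of the two bounds is $\lesssim\Psi$. □

### A.3 Proof of the lower bound in Theorem 2 and of Proposition 1

**Lemma A.6** (Distinguishable positions)**.** *Fix the curvature and node parameters. Suppose there are $N\ge2$ positions $f_k$ with $\lambda(f_k)\le s$ and disjoint events $Y_k$ with $q_{\eta(f_k)}(Y_k)\ge3/4$. Then the minimax KL risk over latent laws on these positions is at least $c\min(1,N/m)$.*

*Proof.* We may take $N$ even. For $x\in\mathbb R^N$, testing against $\sum_k\operatorname{sign}(x_k)\mathbf 1_{Y_k}$ gives $\|\sum_kx_kq_{\eta(f_k)}\|_1\ge\|x\|_1/2$.

Put $\theta=\frac14\min(1,\sqrt{N/m})$. For $\omega\in\{\pm1\}^{N/2}$, give $f_{2k-1}$ and $f_{2k}$ the weights $(1\pm\theta\omega_k)/N$, and call the hyperlink law $P_\omega$. Then $\|P_\omega-P_{\omega'}\|_1$ is at least $2\theta/N$ times the Hamming distance. For neighboring $\omega,\omega'$, data processing bounds the KL divergence between the $m$-sample laws by $8m\theta^2/N\le1/2$. Their total variation distance is therefore at most $1/2$.

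Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega$ has worst-case expected Hamming error at least $N/8$. Applying it to the $P_\omega$ nearest to $\widehat P$ gives $\max_\omega\mathbb E\|\widehat P-P_\omega\|_1\ge\theta/8$. Pinsker's and Jensen's inequalities finish the proof. □

For Theorem 2 we take $K=\kappa$. Unused nodes are given $\alpha_i\to-\infty$, and all limits are taken with $m,n,s$ fixed.

**The term $\min(s,n/m)$.** Let $P_F$ be a point mass and put $p=\min\{s/n,1/(2m)\}$. Choose the $\alpha_i$ at random so that the inclusion probabilities are independent and uniform on $\{p/4,p\}$. The Bayes estimator is the posterior mean law, which is a product, so the Bayes risk is a sum over nodes.

Under either value, a node is never observed with probability at least $1/2$. In that event both values have posterior probability at least $1/3$. Since $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(r))\ge(\sqrt x-\sqrt r)^2$, the posterior loss is then at least $p/24$. The Bayes risk is therefore at least $np/48$.

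For the term $\min(1,V/m)$, we apply Lemma A.6 with $N\ge cV$.

**Bounded $s$.** Place the nodes far apart, with $\sigma(\alpha_i)=4/5$, and take $f_i=z_i$ and $Y_i=\{e=\{i\}\}$. This gives $N=n$ with $\lambda\le1$, which suffices when $s$ is bounded by a constant. We may now assume that $s$ is large.

**A star.** Take $J'$ distinct geodesic rays from a point $o$, and let $\Delta\to\infty$. Place $J$ central nodes at $o$, the $j$th with degree parameter $\beta(j+\frac12)\Delta$. On each ray place a node at distance $(J+1)\Delta$, with degree parameter $\beta(J+\frac12)\Delta$.

For $j\in[J]$, let $f_{r,j}$ be the point at distance $j\Delta$ along ray $r$. By the hyperbolic law of cosines, its distance to the node of any other ray is $(J+1+j)\Delta-O(1)$. Thus $q_{\eta(f_{r,j})}$ converges to the point mass at the set consisting of the node of ray $r$ and the central nodes $j,\dots,J$. These $JJ'$ sets are distinct. Taking $J=\lfloor s/2\rfloor$ and $J'=\lfloor n/2\rfloor$ gives $N\ge cns$ and $\lambda\le s$.

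**Separated clusters.** Take anchors $a_1,\dots,a_d$ at distance 1 from $o$ in orthogonal directions. The map $f\mapsto(\sigma(-\beta d_1(f,a_j)))_{j\le d}$ has invertible derivative at $o$. Its image therefore contains a fixed cube with positive coordinates. Put $g=\lfloor s/d\rfloor$, and choose at least $cg^{d/2}$ positions whose images lie in this cube and are $4\sqrt{d/g}$-separated.

Place $g$ nodes with $\alpha_i=0$ at each anchor. Take $\lfloor n/(dg)\rfloor$ isometric copies of this configuration, far apart. At each chosen position, $\lambda\le dg/2+o(1)\le s$.

Consider the vector of inclusion frequencies at all anchors of all copies. Its total variance is at most $d/(4g)+o(1)\le d/g$. For large $g$, its means at distinct chosen positions are at least $4\sqrt{d/g}$ apart. By Chebyshev's inequality, the open balls of radius $2\sqrt{d/g}$ around these means define events $Y_k$ as required. Thus $N\ge cns^{d/2-1}$. Together with the star, this completes the proof of Theorem 2. □

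**Proof of Proposition 1.** Put $k=\lceil d/2\rceil$ and $r=\lfloor n/k\rfloor\ge2$. View the sphere $S^d$ inside $\mathbb C^k\times\mathbb R^{d+1-2k}$. For $(j,l)\in[k]\times[r]$, consider the cap
$$\{x:\sqrt k\operatorname{Re}(x_je^{-2\pi\mathrm il/r})\ge\cos(\pi/(2r))\}.$$
For $(l_1,\dots,l_k)\in[r]^k$, the point $k^{-1/2}(e^{2\pi\mathrm il_1/r},\dots,e^{2\pi\mathrm il_k/r},0)$ is interior to the $k$ caps $(j,l_j)$ and outside all others. The point with every $l_j=1/2$ is outside every cap.

Stereographic projection from this last point, followed by a translation, turns the caps into closed balls in the half-space. Let $z_i$ and $r_i$ be their hyperbolic centers and radii. Set $\alpha_i=\beta r_i$ and let $\beta\to\infty$. The $r^k$ conditional laws converge to point masses at distinct sets of size $k<s$. Apply Lemma A.6. □

### A.4 Proof of Theorem 3

Define a metric $H$ on logit vectors by
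$$H^2(\eta,\eta')=\sum_i\sum_{\pm}\big(\sqrt{\sigma(\pm\eta_i)}-\sqrt{\sigma(\pm\eta_i')}\big)^2\le2\sum_i|\sigma(\eta_i)-\sigma(\eta_i')|.$$
Let $F_1,\dots,F_m$ be the true hyperlink embeddings, and put $\mathcal E(A)=\sum_jH^2(\eta(F_j),A_j)$.

**Embedding error.** Condition on the $F_j$. Let $\mathrm{LR}(A)$ be the likelihood ratio of $A$ to the true logit matrix. By independence, $\mathbb E\sqrt{\mathrm{LR}(A)}\le e^{-\mathcal E(A)/2}$. By (14) and near-maximality, $\mathrm{LR}(\widehat A)\ge e^{-2}$. Hence
$$\mathbb E\,e^{\mathcal E(\widehat A)/2}\le e\sum_{A\in\mathcal A_m}e^{\mathcal E(A)/2}\,\mathbb E\sqrt{\mathrm{LR}(A)}\le e|\mathcal A_m|.$$
Jensen's inequality and Lemma A.5 give $\mathbb E\,\mathcal E(\widehat A)\lesssim m+n$.

Rounded Bernoulli masses are at least $\tau/4$, and $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$. Thus $\mathrm{KL}(q_\eta\|q_{\widehat A_j})\lesssim H^2(\eta,\widehat A_j)$. By convexity and $\widehat P^{\rm EB}\ge q_{\widehat A_j}/m$,
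$$\mathrm{KL}(P_E\|\widehat P^{\rm EB})\lesssim1+\int\min_jH^2(\eta(f),\widehat A_j)\,P_F(\mathrm df). \tag{18}$$

**Partitions.** Suppose $N\ge2$ positions are $\epsilon$-separated in the pseudometric $n^{-1}\sum_i|\sigma(\eta_i(f))-\sigma(\eta_i(f'))|$. For uniform $i\in[n]$ and $u\in(0,1)$, the possibly empty disk $\{f:\sigma(\eta_i(f))\ge u\}$ separates a given pair with probability at least $\epsilon$. So some $r=\lceil2\epsilon^{-1}\log N\rceil$ disks separate all pairs. Warren's bound gives $N\le Cr^2$, whence $N\le C\epsilon^{-2}\log^2(2/\epsilon)$.

Taking maximal separated sets yields, for each $k\ge1$, a measurable partition of the plane into $N_k\le Ck^24^k$ cells, within each of which $H^2\le4n2^{-k}$. In case (ii), we have $H^2(\eta(f),\eta(f'))\le Cn\,d_1(f,f')^2$, so $N_k\le C2^k$ cells suffice for the support. At level $k=0$ we use a single cell.

**Parts (i) and (ii).** Consider the levels $0\le k\le\bar k=\lceil\log_2m\rceil$. Call a cell $X$ *heavy* if it has level 0 or if $P_F(X)\ge\theta:=32m^{-1}\log m$. By Chernoff's bound and a union bound, with probability at least $1-1/m$ every heavy cell $X$ contains at least $mP_F(X)/2$ of the $F_j$. Since $H^2\le2n$, the complementary event contributes at most $2n/m$ to the expected integral in (18).

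Let $k(f)$ be the largest level at which the cell $X$ of $f$ is heavy. On the good event, averaging the triangle inequality over the sample points in $X$ gives
$$\min_jH^2(\eta(f),\widehat A_j)\le8n2^{-k(f)}+\frac4{mP_F(X)}\sum_{j:\,F_j\in X}H^2(\eta(F_j),\widehat A_j).$$
The last term integrates to at most $4(\bar k+1)\mathcal E(\widehat A)/m$, whose expectation is $\lesssim1+n/m$.

If $k(f)=k<\bar k$, the cell of $f$ at level $k+1$ is not heavy. Hence
$$\int2^{-k(f)}P_F(\mathrm df)\le\frac1m+\sum_{k<\bar k}2^{-k}\min(1,\theta N_{k+1}).$$
Using $\min(1,x)\le\sqrt x$, this is $\lesssim m^{-1/2}$ in general. Using $\min(1,x)\le x$, it is $\lesssim m^{-1}$ in case (ii). Substituting into (18) and dividing by $n$ proves both parts.

**Part (iii).** The bound is trivial if $n<4\sqrt m$. Otherwise put $J=\lceil\sqrt{2m}\rceil\le2\sqrt m$ and $g=\lfloor n/(2J)\rfloor\ge n/(8\sqrt m)$. Use the star of Appendix A.3 with $J'=J$, repeating every node $g$ times, and let $P_F$ be uniform on the $f_{r,j}$. As $\Delta\to\infty$, $P_E$ converges to the uniform law on $J^2\ge2m$ sets, any two of which differ in at least $g$ nodes.

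For two such sets $e,e'$ and any product law $q$, we have $q(e)q(e')\le4^{-g}$. Each component of $Q$ therefore gives mass above $2^{-g}$ to at most one of the sets. So at least half of the sets have $Q(e)\le2^{-g}$. Writing KL as cross-entropy minus entropy, we obtain, uniformly in $Q$,
$$\mathrm{KL}(P_E\|Q)\ge\tfrac12g\log2-\log J^2-o(1).$$
Since $(\log2)/16>1/24$, this is at least $n/(24\sqrt m)-\log(4m)$ for large $\Delta$. □
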